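# Incremental Intervention Effects with Dropout and Unlimited Timepoints: Sharp Thresholds in Markov Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental interventions multiply the odds of treatment by $\delta$ at every visit. They need no treatment positivity, but the variance of their weights can grow exponentially in the number of timepoints $T$. We determine when their effect on a bounded outcome can still be estimated uniformly in $T$. We assume a possibly nonstationary Markov study with ignorable treatment and dropout, in which consecutive states have maximal correlation at most $\rho$ and per-visit retention is at least $\varepsilon$. We assume neither overlap nor mixing under the intervention. Two explicit quantities, $L(\rho,\delta)$ and $\rho S(\delta)$, separate three regimes. If $L<\sqrt\varepsilon$, the efficiency bound is at most a constant divided by the completion rate, and efficient inference is possible for every $T$ given sufficiently accurate one-step regressions. If $\rho S<\sqrt\varepsilon<L$, the minimax rate is a slower power of $n$, whose exponent we characterize exactly. If $\rho S>\sqrt\varepsilon$, the worst case requires a sample size exponential in $T$. The upper and lower bounds match in finite-state models with $n^{o(1)}$ states and completion rate at least one half, when both $T$ and the number of states grow faster than $\log n$.

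## 1 Introduction

Longitudinal studies now often have as many visits as subjects. Deterministic treatment regimes are hard to study in this setting, because almost nobody follows a given regime for long. Kennedy (2019) proposed incremental interventions, which rescale the odds of treatment and are identified without positivity.

Kim, Kennedy and Naimi (2021) extended these effects to studies with dropout and asked what happens as $T$ grows. With a known constant propensity score and no dropout, they showed that incremental weighting has exponentially smaller variance than deterministic weighting. However, the smaller variance can itself be exponential in $T$, and their inferential theory keeps $T$ fixed. This leaves open whether, for a fixed $\delta$, anything can be learned when $T$ is comparable to $n$.

Under a Markov assumption, cumulative weights can be replaced by the ratio of the counterfactual to the observed law of the current state (Liu et al., 2018; Xie et al., 2019). Kallus and Uehara (2020) developed the corresponding efficiency theory for tilted policies, including incremental ones, assuming this ratio is bounded. Mehrabi and Wager (2024) relaxed boundedness to a polynomial tail condition. They also attained a minimax lower bound of Hu and Wager (2023) for time-invariant processes, with a known treatment policy, that contract in total variation under both policies. All these conditions concern the long-run behavior of the counterfactual process. They bring back an assumption of the kind incremental interventions were designed to avoid.

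In this paper we derive overlap and mixing under the intervention from two features of the observational study: its serial correlation and its per-visit retention. We find exactly how many moments of the marginal density ratio these features guarantee, on general state spaces and without stationarity. This yields closed-form boundaries for root-$n$ estimation and for consistency, and the minimax exponent between them in finite-state models. We also give an estimator that is efficient uniformly in $T$ inside the first boundary, under a rate condition on its regressions. For example, take $\delta=2$ and no dropout. The root-$n$ boundary is then $\rho=7/9$, and the consistency boundary is $\rho=(e\log 2)/2\approx0.942$.

The main step is a two-norm inequality of Lasota–Yorke (1973) type with an optimal constant, related to the tail norm of Wu (2000). We turn it into geometric forgetting in the manner of Hairer and Mattingly (2011). Standard perturbation bounds for Markov chains require a perturbation of the order of the mixing rate (Mitrophanov, 2005; Negrea and Rosenthal, 2021). Our boundaries lie at its square root, a scale that Lin, Liu and Smith (2023) reached for Gibbs samplers on graphical models.

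## 2 Setup

A complete record is $(X_1,A_1,\dots,X_T,A_T,X_{T+1})$. The state $X_t$ takes values in a standard Borel space and may include the previous treatment and outcome. Treatment $A_t$ is binary, and the outcome $Y\in[0,1]$ is a component of $X_{T+1}$. Earlier outcomes are covered by taking $T$ smaller.

Dropout is described by indicators $1=R_1\ge\dots\ge R_{T+1}$, and the variables at time $t$ are seen only if $R_t=1$. We observe $n$ independent subjects. Write $H_t$ for the history before $A_t$, and let
$$r_t=\mathbb P(R_t=1),\qquad N=nr_{T+1},\qquad \mu_t=\text{law of }X_t\text{ given }R_t=1 .$$
Thus $N$ is the expected number of completers. The propensity score, retention probability and transition kernel are
$$\pi_t=\mathbb P(A_t=1\mid H_t,R_t=1),\qquad \omega_t=\mathbb P(R_{t+1}=1\mid H_t,A_t,R_t=1),$$
$$K_t=\mathbb P(X_{t+1}\in\cdot\mid H_t,A_t,R_{t+1}=1).$$

The incremental intervention replaces $\pi_t$ by $q_t=\delta\pi_t/(\delta\pi_t+1-\pi_t)$. Its one-step likelihood ratio is
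$$w_t=\frac{\delta^{A_t}}{\delta\pi_t+1-\pi_t}.$$
The target $\psi$ is the mean outcome under this intervention in the absence of dropout. We fix $\delta\ge1$ throughout; for $\delta<1$, swap the treatment labels and use $1/\delta$. Whatever the value of $\pi_t\in[0,1]$, the weight $w_t$ lies in $[1/\delta,\delta]$, has conditional mean one, and has conditional standard deviation at most
$$\chi=\frac{\delta-1}{2\sqrt\delta}.$$

## 3 Identification

Fix $\varepsilon\in(0,1]$ and $\rho\in(0,1)$. We make the following assumptions for every $t\le T$.

**Assumption A1.** Consistency and sequential exchangeability hold for the potential state trajectories.

**Assumption A2.** $R_{t+1}$ is independent of the future complete data given $(H_t,A_t,R_t=1)$.

**Assumption A3.** $\omega_t\ge\varepsilon$.

**Assumption A4.** $\pi_t$, $\omega_t$ and $K_t$ depend on $H_t$ only through $X_t$.

Let $P_t$ be the law of $(X,A,X')$, where $X\sim\mu_t$, $A\sim\text{Bernoulli}\{\pi_t(X)\}$ and $X'\sim K_t(\cdot\mid X,A)$. It describes the next transition of the subjects present at time $t$.

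**Assumption A5.** Under $P_t$, $\operatorname{Cov}\{f(X),g(X')\}\le\rho\,\operatorname{sd}\{f(X)\}\operatorname{sd}\{g(X')\}$ for all square-integrable $f,g$.

Assumptions A1–A3 correspond to those of Kim et al. (2021), and A4 is the Markov property. Assumption A5 bounds the maximal correlation of consecutive states under the observational treatment process. For jointly Gaussian states, this is the first canonical correlation. All kernels may change arbitrarily with $t$.

Put $K_t^\delta(\cdot\mid x)=q_t(x)K_t(\cdot\mid x,1)+\{1-q_t(x)\}K_t(\cdot\mid x,0)$. Under A4, the g-formula of Kim et al. (2021, Theorem 3.1) reads
$$\psi=\int Y\,dQ_{T+1},\qquad Q_1=\mu_1,\qquad Q_{t+1}=Q_tK_t^\delta .$$
All results below concern this functional and assume A3–A5.

## 4 Efficiency Theory

Norms of functions of $X_t$ are taken under $\mu_t$, and norms of functions of a transition under $P_t$. Constants $C<\infty$, $c>0$ and $\kappa<1$ may change between appearances. They depend only on $(\rho,\delta,\varepsilon)$ and on the exponents in the statement, never on $T$ or on the law.

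The difficulty of the problem is governed by $h_t=dQ_t/d\mu_t$. Define
$$\mathcal T_tf=\mathbb E\Big\{f(X_t)\frac{w_t\,r_{t+1}}{\omega_t\,r_t}\;\Big|\;X_{t+1},R_{t+1}=1\Big\},\qquad \mathcal T_{s,t}=\mathcal T_{t-1}\cdots\mathcal T_s .$$
This operator carries a density forward one step under the intervention, so $h_t=\mathcal T_{1,t}1$.

Its behavior over many timepoints reduces to an extremal problem with no time index. Call a triple of random variables $(Z,A,U)$ *admissible* if $A$ is binary, $U\ge0$, and
$$\mathbb E(U^2)\le1,\qquad \mathbb E\{\mathbb E(U\mid Z)^2\}\le\rho^2 .$$
With $w=\delta^A/\mathbb E(\delta^A\mid Z)$, set
$$\Lambda(\lambda)=\sup_{\text{admissible}}\mathbb E(wU^{2\lambda}),\qquad \lambda^*=\sup\{\lambda\in(0,1):\Lambda(\lambda)<\varepsilon^\lambda\},$$
where $\sup\emptyset=0$. The two important values of $\lambda^*$ can be located in closed form. Let
$$L=\begin{cases}\dfrac{\delta\rho}{1+(\delta-1)\rho^2},&\rho^2\le\dfrac1{1+\delta},\\[2mm] \rho+\chi\sqrt{1-\rho^2},&\rho^2\ge\dfrac1{1+\delta},\end{cases}\qquad\qquad S=\frac{(\delta-1)\,\delta^{1/(\delta-1)}}{e\log\delta}.$$
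Here $S$ is the ratio of Specht (1960), with $S=1$ at $\delta=1$.

**Lemma 4.1.**

(a) $\Lambda(\lambda)<\varepsilon^\lambda$ on $(0,\lambda^*)$. If $\lambda^*>0$, then $\Lambda(\lambda)>\varepsilon^\lambda$ on $(\lambda^*,1)$.

(b) If $L<\sqrt\varepsilon$, then $\lambda^*>1/2$. If $L>\sqrt\varepsilon$, then $\Lambda(\lambda)>\varepsilon^\lambda$ for some $\lambda\in(0,1/2)$, and $\lambda^*<1/2$.

(c) If $\rho S<\sqrt\varepsilon$, then $\lambda^*>0$.

All proofs are in the Appendix. The next theorem shows that $\lambda^*$ measures exactly how much overlap the study guarantees.

**Theorem 4.1.** Let $0<\lambda<\lambda^*$ and $p=1/(1-\lambda)$. For all $s\le t\le T+1$,
$$\|\mathcal T_{s,t}f\|_p\le C\|f\|_p,\qquad\text{and}\qquad \|\mathcal T_{s,t}f\|_p\le C\kappa^{t-s}\|f\|_p\ \text{ if }\int f\,d\mu_s=0 .$$
In particular, $\|h_t\|_p\le C$. If instead $0<\lambda^*<\lambda<1$, the supremum of $\|h_{T+1}\|_p$ over laws satisfying A3–A5 grows exponentially in $T$.

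Without dropout there is also an explicit bound.

**Proposition 4.1.** Let $\varepsilon=1$ and $\tau=(1+\rho)/(1-\rho)$. If $\chi^2\tau<1$, then for all $t$,
$$\|h_t\|_2^2\le\frac1{1-\chi^2\tau}.$$

By comparison, the cumulative weight $\prod_{t\le T} w_t$ has second moment as large as $(1+\chi^2)^T$.

Now let $V_{T+1}=Y$, $m_t=K_tV_{t+1}$ and $V_t=K_t^\delta V_{t+1}$ be the sequential regression functions.

**Theorem 4.2.** In the model defined by A4, the efficient influence function of $\psi$ is
$$\varphi=V_1-\psi+\sum_{t=1}^T\frac{R_th_tw_t}{r_t}\Big\{m_t-V_t+\frac{R_{t+1}}{\omega_t}(V_{t+1}-m_t)\Big\}.$$
Let $\sigma^2=\mathbb E(\varphi^2)$. If $L<\sqrt\varepsilon$, then $\sigma^2\le C/r_{T+1}$. If $L>\sqrt\varepsilon$, then for all large $T$ some law satisfying A3–A5 has $r_{T+1}\ge1/2$ and $\sigma^2\ge e^{cT}$.

Without dropout, the formula for $\varphi$ is due to Kallus and Uehara (2020). The dichotomy is the new part. Below the boundary, dropout costs at most a constant times the inverse completion rate, even though a subject's cumulative dropout weight can be as large as $\varepsilon^{-T}$.

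## 5 Estimation and Inference

### 5.1 Proposed Estimator

By Theorem 4.1, the distant past has little influence on $\psi$. We therefore use only the last $k$ transitions, starting at $t_0=T-k+1$, as in the partial-history weighting of Hu and Wager (2023). Fix a truncation level $B\ge1$ and carry out these steps on a training sample.

1. Estimate $r_t$ by the sample proportion $\hat r_t$. Fit $\hat\pi_t\in[0,1]$ and $\hat\omega_t\in[\varepsilon,1]$ by regression, and form $\hat q_t$ and $\hat w_t$.

2. Set $\hat V_{T+1}=Y$. For $t=T,\dots,t_0$, regress $\hat V_{t+1}$ on $(X_t,A_t)$ among subjects with $R_{t+1}=1$ to get $\hat m_t\in[0,1]$. Put $\hat V_t=\hat q_t\hat m_t(\cdot,1)+(1-\hat q_t)\hat m_t(\cdot,0)$. Let $\hat\psi_{\rm pi}$ be the average of $\hat V_{t_0}$ among subjects with $R_{t_0}=1$.

3. Set $\hat h_{t_0}=1$. For $t=t_0,\dots,T-1$, regress $\hat h_t\hat w_t\hat r_{t+1}/(\hat\omega_t\hat r_t)$ on $X_{t+1}$ among subjects with $R_{t+1}=1$. Call the fit $\tilde h_{t+1}$, and clip it to $[0,B]$ to get $\hat h_{t+1}$.

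Step 2 is the usual sequential regression (Bang and Robins, 2005). Define
$$\hat\varphi=\hat\psi_{\rm pi}+\frac{R_{t_0}}{\hat r_{t_0}}(\hat V_{t_0}-\hat\psi_{\rm pi})+\sum_{t=t_0}^T\frac{R_t\hat h_t\hat w_t}{\hat r_t}\Big\{\hat m_t-\hat V_t+\frac{R_{t+1}}{\hat\omega_t}(\hat V_{t+1}-\hat m_t)\Big\}.$$
We split the subjects into halves and evaluate $\hat\varphi$ on each half using the fits from the other (Chernozhukov et al., 2018). Let $\hat\psi$ and $\hat\sigma^2$ be the mean and variance of the resulting $n$ values.

### 5.2 Asymptotic Theory

We judge each regression against the conditional mean of *its own response*, holding earlier fits fixed. Thus we make no assumption about how errors propagate. Let $\Delta$ be the largest, over the window, of
$$|\hat r_t/r_t-1|,\quad\|\hat\pi_t-\pi_t\|_2,\quad\|\hat\omega_t-\omega_t\|_2,\quad\|\hat m_t-K_t\hat V_{t+1}\|_2,\quad\Big|\hat\psi_{\rm pi}-\int\hat V_{t_0}\,d\mu_{t_0}\Big|,$$
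and $B^{-1}$ times the $L^2(\mu_{t+1})$ error of the regression $\tilde h_{t+1}$.

**Theorem 5.1.** If $0<\lambda<\lambda^*$ and $\lambda\le1/2$, then $|\hat\psi_{\rm pi}-\psi|\le C(k\Delta^{2\lambda}+\kappa^k)$.

**Theorem 5.2.** Suppose $L<\sqrt\varepsilon$, and fix $\lambda\in(1/2,\lambda^*)$ and $\gamma>1/(4\lambda)$. Let $T$ and the law vary arbitrarily with $n$, subject to A3–A5 and $N\to\infty$. Take $k=\min(T,k_n)$ with $k_n\asymp\log^2N$, and take $B\asymp N^{2\gamma(1-\lambda)}$. If $\Delta=O_{\mathbb P}(N^{-\gamma})$ in both halves, then
$$\hat\psi-\psi=\mathbb P_n\varphi+o_{\mathbb P}(N^{-1/2}),$$
where $\mathbb P_n$ is the sample average. If also $r_{T+1}\sigma^2$ is bounded away from zero, then
$$\sqrt n(\hat\psi-\psi)/\hat\sigma\rightsquigarrow N(0,1).$$

There is no restriction on the growth of $T$. The regression rate must be faster than $N^{-1/(4\lambda^*)}$, which is the familiar $N^{-1/4}$ when $\lambda^*=1$. The variance condition holds if $\operatorname{Var}(Y\mid X_T,A_T,R_{T+1}=1)$ is bounded below.

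## 6 Infinite Time Horizon Analysis

We now show that both boundaries, and the exponent $\lambda^*$, apply to all estimators. We work with finite state spaces, where the regression conditions can be verified.

Let $\mathcal P(T,J)$ consist of the laws satisfying A3–A5 with binary $Y$, at most $J$ states at each time, and $r_{T+1}\ge1/2$. All propensity scores, retention probabilities and transitions are unknown. Define the minimax error
$$\mathcal R_n=\inf\Big\{x:\ \text{some estimator }\tilde\psi\text{ has }\sup_{\mathcal P(T,J)}\mathbb P(|\tilde\psi-\psi|>x)\le\tfrac14\Big\}.$$

**Theorem 6.1.** Suppose $\min(T,J)/\log n\to\infty$ and $J=n^{o(1)}$, with no upper limit on $T$.

1. If $L<\sqrt\varepsilon$, then $\mathcal R_n\asymp n^{-1/2}$.
2. If $\rho S<\sqrt\varepsilon<L$, then $\mathcal R_n=n^{-\lambda^*+o(1)}$, with $0<\lambda^*<1/2$.
3. If $\rho S>\sqrt\varepsilon$, then $\mathcal R_n\ge c$ for all large $n$. This part needs only $\min(T,J)\ge C\log n$.

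The lower bounds hold even if all $\pi_t$ and $\omega_t$ are known.

Without dropout, the root-$n$ boundary is
$$\rho=1-2\Big(\frac{\delta-1}{\delta+1}\Big)^2\quad(\delta\le3),\qquad\qquad \rho=\frac1{\delta-1}\quad(\delta\ge3),$$
and the consistency boundary is $\rho=1/S$. As $\delta\to1$, these become $1-\rho\sim(\log\delta)^2/2$ and $1-\rho\sim(\log\delta)^2/8$. Table 1 gives some values.

| $\delta$ | Root-$n$, $\varepsilon=1$ | Consistency, $\varepsilon=1$ | Root-$n$, $\varepsilon=0.9$ | Consistency, $\varepsilon=0.9$ |
|---|---|---|---|---|
| 1.5 | 0.920 | 0.980 | 0.837 | 0.929 |
| 2 | 0.778 | 0.942 | 0.694 | 0.894 |
| 3 | 0.500 | 0.862 | 0.437 | 0.818 |
| 5 | 0.250 | 0.731 | 0.230 | 0.694 |

*Table 1: Critical values of the maximal correlation $\rho$.*

**Remark 1.** At $\delta=1$ the target is the mean outcome under dropout at random, and the two boundaries coincide. The minimax rate is root-$n$ if $\rho^2<\varepsilon$, and uniform consistency is impossible if $\rho^2>\varepsilon$.

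**Remark 2.** Consistency does not require the state to be observed, provided each subject's values of $\pi_t$ and $\omega_t$ are known. Given $R_{t_0}=1$, the variable $Y\prod_{t\ge t_0}w_tR_{t+1}/\omega_t$ has second moment at most $\{(1+\chi^2)/\varepsilon\}^k$ and mean $\int V_{t_0}d\mu_{t_0}$. If $\rho S<\sqrt\varepsilon$, this mean is within $C\kappa^k$ of $\psi$, by (4) below. Averaging with $k=\min(T,\lceil c\log N\rceil)$ therefore gives a polynomial rate, uniformly in $T$.

## 7 Discussion

In Markov studies, the number of timepoints need not limit inference on incremental effects. What matters is whether the observed process forgets its past faster than the intervention and dropout move subjects into rarely observed states. The quantities $L$ and $\rho S$ make this comparison exact.

The thresholds are worst-case statements, and a particular process may remain tractable beyond them. Assumption A5 concerns an identified quantity, but it is sensitive to rare states, so checking it requires further structure. It also excludes time-invariant components of the state, although Theorem 4.1 can be applied conditionally on them. Our intervals are pointwise in $\delta$, and we have not treated the boundaries themselves. Confidence bands in $\delta$ and adaptation to an unknown $\rho$ are natural next steps.

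# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

**Part (a).** Since $\mathbb Ew=1$, for each triple $\{\mathbb E(wU^{2\lambda})\}^{1/\lambda}$ is nondecreasing in $\lambda$ and $\log\mathbb E(wU^{2\lambda})$ is convex. Both properties pass to the supremum. Also $\rho^{2\lambda}\le\Lambda(\lambda)\le\delta^\lambda$, where the lower bound comes from $U=\rho$.

Hence $\log\Lambda(\lambda)-\lambda\log\varepsilon$ is finite, convex and continuous on $(0,1)$, and negative on $(0,\lambda^*)$. If $0<\lambda^*<1$, it vanishes at $\lambda^*$, and convexity makes it positive afterwards.

**Part (b).** By continuity and monotonicity, it suffices to prove $\Lambda(1/2)\ge L$, with equality when $L\le1$. Write $\beta=\delta-1$. At propensity $\pi$, the standard deviation of $w$ is
$$\chi(\pi)=\frac{\beta\sqrt{\pi(1-\pi)}}{1+\beta\pi}.$$
It increases on $[0,1/(1+\delta)]$ to its maximum $\chi$.

For the lower bound, take $Z$ constant, $\pi=\min\{\rho^2,1/(1+\delta)\}$, and
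$$U=\rho+\sqrt{1-\rho^2}\,\frac{A-\pi}{\sqrt{\pi(1-\pi)}} .$$
Then $U\ge0$ because $\pi\le\rho^2$. The triple is admissible, and $\mathbb E(wU)=\rho+\chi(\pi)\sqrt{1-\rho^2}=L$.

For the upper bound, define $F$ on $[0,1]$ by $F(\rho^2)=L^2$. Its first piece is $\delta^2y/(1+\beta y)^2$, with second derivative $\delta^2\beta(2\beta y-4)/(1+\beta y)^4\le0$. Its second piece, $y+\chi^2(1-y)+2\chi\sqrt{y(1-y)}$, is also concave. At $y=1/(1+\delta)$ both pieces have value $(1+\delta)/4$ and slope $1+\chi^2$. So $F$ is concave and differentiable on $(0,1)$, with $F(0)=0$ and $F(1)=1$.

Condition on $Z$, and write $m=\mathbb E(U\mid Z)$, $s^2=\mathbb E(U^2\mid Z)$ and $y=m^2/s^2$; the case $s=0$ is trivial. We claim that
$$\mathbb E(wU\mid Z)\le s\sqrt{F(y)}.$$
Cauchy–Schwarz gives $\mathbb E(wU\mid Z)\le s\{\sqrt y+\chi(\pi)\sqrt{1-y}\}$. This proves the claim when $y\ge1/(1+\delta)$. It also does so when $\pi\le y<1/(1+\delta)$, since then $\chi(\pi)\le\chi(y)$. In the remaining case $\pi>y$, the claim follows from $w\le\delta/(1+\beta y)$.

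Let $ay+b$ be the tangent to $F$ at $\rho^2$. Then $b\ge F(0)=0$. If $L\le1$, then $F(\rho^2)\le F(1)$, so $a\ge0$. Therefore
$$\{\mathbb E(wU)\}^2\le\mathbb E(am^2+bs^2)\le a\rho^2+b=L^2 .$$

**Part (c).** For $\delta>1$, put $x=1/(1+\beta\pi)\in[1/\delta,1]$. At propensity $\pi$,
$$\mathbb E(w\log w)=\log x+\frac{\delta\log\delta}{\beta}(1-x).$$
This is strictly concave in $x$, with maximum $\log S$ at $x=\beta/(\delta\log\delta)$. At $\pi=1/(1+\delta)$ we have the strictly larger point $x=(1+\delta)/(2\delta)$, and the value there is $\frac12\log(1+\chi^2)$. For later use we record
$$S^2>1+\chi^2\qquad(\delta>1).\tag{1}$$

For any $\delta\ge1$ and $\lambda<1/2$, Hölder's inequality gives
$$\mathbb E(wU^{2\lambda}\mid Z)\le\mathbb E\{w^{1/(1-2\lambda)}\mid Z\}^{1-2\lambda}\,\mathbb E(U\mid Z)^{2\lambda}.$$
As $\lambda\to0$, the logarithm of the first factor is $2\lambda\mathbb E(w\log w\mid Z)+O(\lambda^2)$. The remainder is uniform because $|\log w|\le\log\delta$. Hence $\log\Lambda(\lambda)\le2\lambda\log(\rho S)+O(\lambda^2)$, which is below $\lambda\log\varepsilon$ for small $\lambda$. ∎

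### A.2 Proof of the upper bounds in Theorem 4.1

Let $\nu_{t+1}$ be the law of $X'$ under $P_t$. The law of a transition given $R_{t+1}=1$ has density $\omega_tr_t/r_{t+1}\in[\varepsilon,1/\varepsilon]$ relative to $P_t$. Consequently $\nu_{t+1}\le\mu_{t+1}/\varepsilon$, and
$$\int g\,\mathcal T_tf\,d\mu_{t+1}=\mathbb E_{P_t}\{f(X)w_tg(X')\}=\int f\,K_t^\delta g\,d\mu_t .$$
So $\mathcal T_t$ is positive, preserves integrals, and does not increase the $L^1$ norm. Moreover $\mathcal T_tf=\mathbb E_{P_t}(fw_t\mid X')\,d\nu_{t+1}/d\mu_{t+1}$, which gives
$$\|\mathcal T_tf\|_p\le\varepsilon^{-(1-1/p)}\,\|\mathbb E_{P_t}(fw_t\mid X')\|_{L^p(\nu_{t+1})}.\tag{2}$$

*Step 1: a two-norm inequality.* Take $f,g\ge0$ with $\|f\|_p=1$ and $\|g\|_{L^{1/\lambda}(\nu_{t+1})}=1$. Expectations in this step are under $P_t$. For any $M>0$,
$$\mathbb E\{fw_tg\,1(g\le M)\}\le M\|f\|_1 .$$
Put $G=g^{1/(2\lambda)}1(g>M)$. Then $\mathbb EG^2\le1$ and $\mathbb EG\le M^{-1/(2\lambda)}$. By A5,
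$$\mathbb E\{\mathbb E(G\mid X)^2\}\le\rho^2\operatorname{Var}(G)+(\mathbb EG)^2\le\rho^2+M^{-1/\lambda}.$$

Now change measure to $\tilde P=f(X)^pP_t$, which leaves the conditional law given $X$ unchanged. Let $U=G(X')/f(X)^{p/2}$. Then
$$\tilde{\mathbb E}U^2\le1,\qquad\tilde{\mathbb E}\{\tilde{\mathbb E}(U\mid X)^2\}\le\rho^2+M^{-1/\lambda}.$$
So $(X,A,U)$ becomes admissible after $U$ is divided by $(1+\rho^{-2}M^{-1/\lambda})^{1/2}$. Since $p(1-\lambda)=1$,
$$\mathbb E\{fw_tg\,1(g>M)\}=\tilde{\mathbb E}(w_tU^{2\lambda})\le(1+\rho^{-2}M^{-1/\lambda})^\lambda\Lambda(\lambda).$$

By Lemma 4.1(a), we can choose $M$ so that the right side is $\theta\varepsilon^\lambda$ with $\theta<1$. Duality, positivity and (2) then give $\|\mathcal T_tf\|_p\le\theta\|f\|_p+M\varepsilon^{-\lambda}\|f\|_1$ for every $f$. Iterating, with $M'=M\varepsilon^{-\lambda}/(1-\theta)$,
$$\|\mathcal T_{s,t}f\|_p\le\theta^{t-s}\|f\|_p+M'\|f\|_1 .\tag{3}$$
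This proves the first bound.

*Step 2: contraction in $L^1$.* Let $\mathcal T^0_t$ be the operator for $\delta=1$. By A5 and (2), it contracts mean-zero functions in $L^2$ by the factor $\rho/\sqrt\varepsilon$. This factor is below one, because $\rho^{2\lambda}\le\Lambda(\lambda)<\varepsilon^\lambda$.

Put $D=2M'/(1-\theta)$. Suppose $f$ has mean zero, $\|f\|_1=1$ and $\|f\|_p\le D$. Let $f'$ be $f1(|f|\le b)$ minus its mean. Then $\|f'\|_2\le b$ and $\|f-f'\|_1\le2D^pb^{1-p}$. Choose $b$, and then $j\ge1$, so that
$$\|\mathcal T^0_{s,s+j}f\|_1\le2D^pb^{1-p}+b(\rho/\sqrt\varepsilon)^j\le\tfrac12 .$$
Because $w_t\ge1/\delta$, the operator $\mathcal T_{s,s+j}-\delta^{-j}\mathcal T^0_{s,s+j}$ is positive. It multiplies integrals by $1-\delta^{-j}$. Hence $\|\mathcal T_{s,s+j}f\|_1\le1-\delta^{-j}/2$.

*Step 3: combining the norms.* Put $a=\delta^{-j}/(4M')$ and $\|f\|_*=\|f\|_1+a\|f\|_p$. Let $f$ have mean zero. If $\|f\|_p\le D\|f\|_1$, then Step 2 and (3) give
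$$\|\mathcal T_{s,s+j}f\|_*\le(1-\delta^{-j}/4)\|f\|_1+a\theta\|f\|_p .$$
Otherwise (3) gives $\|\mathcal T_{s,s+j}f\|_p\le\frac{1+\theta}2\|f\|_p$. Since $\|f\|_*\le(1+a)\|f\|_p$, it follows that
$$\|\mathcal T_{s,s+j}f\|_*\le\Big\{1-\frac{a(1-\theta)}{2(1+a)}\Big\}\|f\|_* .$$
Thus every block of $j$ steps contracts $\|\cdot\|_*$ by a fixed factor. This norm is equivalent to $\|\cdot\|_p$, and (3) handles a final incomplete block. The converse part of the theorem is proved in Section A.7. ∎

### A.3 Proof of Proposition 4.1

Let $u^2=\chi^2\tau/(1-\chi^2\tau)$, so that $\chi^2(1+u^2)=u^2/\tau$. We show by induction that $\|h_t-1\|_2\le u$, starting from $h_1=1$.

Let $g(X')$ have mean zero and variance one. Put $\bar g=\mathbb E(g\mid X)$ and $z=\|\bar g\|_2\le\rho$. Then
$$\int gh_{t+1}\,d\mu_{t+1}=\mathbb E\{(h_t-1)\bar g\}+\mathbb E\{h_t(w_t-1)(g-\bar g)\}\le u\Big\{z+\sqrt{(1-z^2)/\tau}\Big\}.$$
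The last factor increases in $z$ for $z^2\le(1+\rho)/2$, and equals one at $z=\rho$. So $\|h_{t+1}-1\|_2\le u$. Finally, $1+u^2=1/(1-\chi^2\tau)$. ∎

### A.4 Influence function and upper bound in Theorem 4.2

Write
$$\alpha_t=h_tw_t/r_t,\qquad\beta_t=\alpha_t/\omega_t,\qquad D_t=m_t-V_t,\qquad D_t'=V_{t+1}-m_t .$$
Then $\varphi=V_1-\psi+\sum_t(R_t\alpha_tD_t+R_{t+1}\beta_tD_t')$.

Under A4 the likelihood has separate factors for $\mu_1$, $\pi_t$, $\omega_t$ and $K_t$, whose score spaces are orthogonal. Take a submodel with bounded scores $\ell_1,\ell_{\pi,t},\ell_{\omega,t},\ell_{K,t}$ and total score $\ell$. The score of $q_t$ is $\ell_{\pi,t}$ minus a function of $X_t$. Differentiating the g-formula gives
$$\dot\psi=\mathbb E(V_1\ell_1)+\sum_t\mathbb E_Q(D_t\ell_{\pi,t}+D_t'\ell_{K,t})=\mathbb E(\varphi\ell),$$
where $\mathbb E_Q$ is expectation under the intervention. Under $P_t$ we have $\mathbb E(w_tD_t\mid X)=0$ and $\mathbb E(D_t'\mid X,A)=0$. So each term of $\varphi$ lies in one of the score spaces, and $\varphi$ is the efficient influence function.

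Next let $0<\lambda<\lambda^*$ and $f\in L^p(\mu_t)$. The function $f_0=f-h_t\int f\,d\mu_t$ has mean zero, and
$$\int f(V_t-\psi)\,d\mu_t=\int Y\,\mathcal T_{t,T+1}f_0\,d\mu_{T+1}.$$
Theorem 4.1 and duality give $\|V_t-\psi\|_{1/\lambda}\le C\kappa^{T-t}$. All these functions are bounded, and $\nu_{t+1}\le\mu_{t+1}/\varepsilon$. Hence for each finite $u\ge1$, with $\kappa$ depending on $u$,
$$\|V_t-\psi\|_u+\|D_t\|_u+\|D_t'\|_u\le C\kappa^{T-t}.\tag{4}$$

If $L<\sqrt\varepsilon$, we may take $p>2$. For $2\le s<p$, Hölder's inequality and (4) bound the $L^s(\mathbb P)$ norm of the $t$-th summand of $\varphi$ by $Cr_t^{1/s-1}\kappa^{T-t}$. Summing,
$$(\mathbb E|\varphi|^s)^{1/s}\le Cr_{T+1}^{1/s-1}.\tag{5}$$
The case $s=2$ is the stated upper bound. The lower bound is proved in Section A.7. ∎

### A.5 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** Let $\zeta_t=\hat V_t-K_t^\delta\hat V_{t+1}$, so $|\zeta_t|\le1$. Since $|\hat q_t-q_t|\le\delta|\hat\pi_t-\pi_t|$ and $w_t\le\delta$, we have $\|\zeta_t\|_2\le C\Delta$. Therefore $\|\zeta_t\|_{1/\lambda}\le C\Delta^{2\lambda}$. Now
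$$\hat V_t-V_t=\sum_{s=t}^TK_t^\delta\cdots K_{s-1}^\delta\zeta_s .$$
The operators here are the adjoints of $\mathcal T_{t,s}$, so they are uniformly bounded on $L^{1/\lambda}$. Thus
$$\|\hat V_t-V_t\|_{1/\lambda}\le Ck\Delta^{2\lambda}.\tag{6}$$
Put $\psi^\circ=\int V_{t_0}d\mu_{t_0}$. By (4), $|\psi^\circ-\psi|\le C\kappa^k$, and $\psi^\circ=\psi$ if $k=T$. The final average contributes an error of at most $\min(\Delta,1)\le\Delta^{2\lambda}$. ∎

**Theorem 5.2.** Condition on one training half, and work on the event $\Delta\le1/2$. Let $p=1/(1-\lambda)$ and $\eta=N^{-\gamma(2\lambda-1)}$. Then $B\Delta=O_{\mathbb P}(\eta)$ and $B^{1-p/2}\asymp\eta$. Hats denote the estimated versions of $\alpha_t,\beta_t,D_t,D'_t$. Applying (6) with exponent $1/2$ gives
$$\|\hat V_t-V_t\|_2+\|\hat D_t-D_t\|_2+\|\hat D_t'-D_t'\|_2\le Ck\Delta .\tag{7}$$

*Weights.* Let $h_t^\circ=\mathcal T_{t_0,t}1$, and define $\alpha_t^\circ,\beta_t^\circ$ with $h_t^\circ$ in place of $h_t$. By positivity of $\mathcal T_t$,
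$$|\hat h_{t+1}-h^\circ_{t+1}|\le\mathcal T_t|\hat h_t-h_t^\circ|+z_{t+1}.$$
Here $z_{t+1}$ is the sum of three absolute errors. The regression error and the error from estimating $w_tr_{t+1}/(\omega_tr_t)$ each have $L^2$ norm at most $CB\Delta$. The clipping error $(h^\circ_{t+1}-B)_+$ has $L^2$ norm at most $CB^{1-p/2}$, because $\|h_{t+1}^\circ\|_p\le C$. Iterating and using Theorem 4.1 in $L^2$, we get, uniformly over the window,
$$r_t\|\hat\alpha_t-\alpha_t^\circ\|_2+r_t\|\hat\beta_t-\beta_t^\circ\|_2=O_{\mathbb P}(k\eta).\tag{8}$$

*Bias.* The sum $\sum_{t\ge t_0}\mathbb E(R_t\alpha_t^\circ\hat D_t+R_{t+1}\beta_t^\circ\hat D_t')$ telescopes to $\psi^\circ-\int\hat V_{t_0}d\mu_{t_0}$. Also, $\hat\alpha_t-\alpha_t^\circ$ equals $\delta^{A_t}$ times a function of $X_t$, so it is orthogonal to $R_tD_t$. Likewise $\hat\beta_t-\beta_t^\circ$ is orthogonal to $R_{t+1}D_t'$. Therefore
$$\begin{aligned}\mathbb E\hat\varphi-\psi^\circ={}&\Big(\frac{r_{t_0}}{\hat r_{t_0}}-1\Big)\Big(\int\hat V_{t_0}d\mu_{t_0}-\hat\psi_{\rm pi}\Big)\\&+\sum_{t\ge t_0}\mathbb E\big\{R_t(\hat\alpha_t-\alpha_t^\circ)(\hat D_t-D_t)+R_{t+1}(\hat\beta_t-\beta_t^\circ)(\hat D_t'-D_t')\big\}.\end{aligned}$$
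By (7) and (8), this is $O_{\mathbb P}(k^3N^{-2\gamma\lambda})=o_{\mathbb P}(N^{-1/2})$. The choice of $k$ also gives $\psi^\circ-\psi=o(N^{-1/2})$.

*Sampling error.* We show that $\hat\varphi-\psi-\varphi$ has $L^2(\mathbb P)$ norm $o_{\mathbb P}(r_{T+1}^{-1/2})$. For $t\ge t_0$, write
$$\hat\alpha_t\hat D_t-\alpha_tD_t=(\hat\alpha_t-\alpha_t^\circ)\hat D_t+\alpha_t^\circ(\hat D_t-D_t)+(\alpha_t^\circ-\alpha_t)D_t .$$
After multiplication by $R_t\sqrt{r_{T+1}}$, the three terms have the following norms.

- The first is $O_{\mathbb P}(k\eta)$, by (8).
- The second is at most $C(k\Delta)^{2\lambda-1}$, by Hölder's inequality, $\|h_t^\circ\|_p\le C$, boundedness of $\hat D_t-D_t$, and (7).
- The third vanishes if $k=T$. Otherwise it is at most $C\kappa^k$, by (4) and the bound $\|h_t^\circ-h_t\|_p\le C\kappa^{t-t_0}$ from Theorem 4.1.

The terms involving $\beta_t$ are treated identically. If $k=T$, the only remaining term is $\hat V_1-V_1$, which (7) controls. If $k<T$, the initial terms and the omitted summands with $t<t_0$ contribute at most $C(k\Delta+\kappa^k)$ on the same scale, by (4) and (7). The sum of all these bounds is $o_{\mathbb P}(1)$. Chebyshev's inequality on each evaluation half now gives the stated expansion.

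*Normality.* If $r_{T+1}\sigma^2$ is bounded below, then (5) with $2<s<p$ gives
$$n^{1-s/2}\,\mathbb E|\varphi|^s/\sigma^s=O(N^{1-s/2})\to0 .$$
This is Lyapunov's condition. It yields the normal limit and also $\mathbb P_n\varphi^2/\sigma^2\to1$ in probability. Together with the $L^2$ bound just proved, it gives $\hat\sigma/\sigma\to1$ in probability. ∎

### A.6 The least favorable process

We now turn a nearly extremal triple into a study. The construction reverses the change of measure in Step 1 of Section A.2.

**Lemma A.1.** Suppose either that $\lambda\in(0,1)$ and $\Lambda(\lambda)>\varepsilon^\lambda$, or that $\lambda=0$ and $\rho S>\sqrt\varepsilon$. Then there are $a>0$ and $k_0$ with the following property. For $k_0\le k\le T$, there exist laws $\mathbb P_\vartheta\in\mathcal P(T,Ck)$, $\vartheta\in[0,1]$, and a set $\mathcal E$ of terminal states such that
$$\mathbb P_\vartheta(X_{T+1}\in\mathcal E,R_{T+1}=1)\le e^{-ak},\qquad Q_{T+1}(\mathcal E)\ge ce^{-\lambda ak}.$$
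The laws differ only in the outcome. On $\mathcal E$, $Y$ is an independent Bernoulli$(\vartheta)$ draw, and off $\mathcal E$, $Y=0$.

**Proof.** *Step 1: a discrete triple.* We first find a triple and numbers $\rho_0<\rho$ and $d>0$ such that:

- $Z$ takes at most four values, $\mathbb EU^2\le1$, and $\mathbb E\{\mathbb E(U\mid Z)^2\}\le\rho_0^2$;
- $\xi=\log(U^2/\varepsilon)$ takes finitely many values in $d\mathbb Z\cup\{-\infty\}$;
- if $\lambda>0$, then $M:=\mathbb E(we^{\lambda\xi})>1$;
- if $\lambda=0$, then $U>0$ and $\mathbb E(w\xi)>0$, and we put $M=1$.

For $\lambda>0$, start from an admissible triple with $\mathbb E(wU^{2\lambda})>\varepsilon^\lambda$. The objective and the two constraints are expectations of three functions of $Z$. By Carathéodory's theorem, a law on at most four values of $Z$ reproduces them. Shrink $U$ by a factor slightly below one, set it to zero outside a large compact subset of $(0,\infty)$, and round it down so that $\xi$ lies on a fine lattice. These changes preserve the constraints, and dominated convergence preserves the strict inequality.

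For $\lambda=0$, take $Z$ constant and a propensity with $\mathbb E(w\log w)=\log S$. Take $U=\rho_0w$, where
$$\sqrt\varepsilon/S<\rho_0<\min\{\rho,(1+\chi^2)^{-1/2}\}.$$
This interval is nonempty by (1) if $\delta>1$, and directly if $\delta=1$. Then $\mathbb E(w\xi)=\log(\rho_0^2S^2/\varepsilon)>0$. Round down as before.

In both cases let $\tilde P$ have density $we^{\lambda\xi}/M$ relative to the law of the triple. Its drift $v=\tilde{\mathbb E}\xi$ is positive. For $\lambda>0$, this follows from Jensen's inequality:
$$Me^{-\lambda v}\le M\tilde{\mathbb E}e^{-\lambda\xi}=\mathbb E\{w1(U>0)\}\le1 .$$
Choose $0<a<v<b$ with $\lambda(b-a)\le\log M$.

*Step 2: the process.* Index the last $k+1$ states by $i=0,\dots,k$. Before them, the state is constant and there is no dropout. For a large $x_0\in d\mathbb Z$, define the levels
$$\mathcal L_i=\{x\in d\mathbb Z:\ x_0+ai\le x\le x_0+i\max\xi\}.$$
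The number $\eta=\varepsilon^{-1}\sum_{i\ge0}\sum_{x\in\mathcal L_i}e^{-x}$ does not depend on $k$ and tends to zero as $x_0\to\infty$. Fix $x_0$ so that
$$\eta\le\tfrac12,\qquad\frac{\rho_0+\eta}{1-\eta}\le\rho,\qquad e^{-x_0}\le1-e^{-d}.$$

At step $i$, the state is either a resting state $\circ$ or a pair $(x,z)$, where $x\in\mathcal L_i$ and $z$ is a fresh copy of $Z$. At step $k$, the outcome replaces $z$. There are at most $Ck$ states per step. A subject starts at level $x_0$ with probability $e^{-x_0}$, and otherwise at $\circ$. We arrange inductively that
$$\mathbb P(\text{present and at level }x\text{ at step }i)=e^{-x},\qquad x\in\mathcal L_i .\tag{9}$$

From $(x,z)$, draw $(A,\xi)$ from its conditional law given $Z=z$. Move to level $x+\xi$ if this lies in $\mathcal L_{i+1}$, and otherwise to $\circ$. Independently, retain the subject with probability $\varepsilon$. Before dropout, the mass reaching $x'\in\mathcal L_{i+1}$ in this way is
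$$I(x')=\sum_{x\in\mathcal L_i}e^{-x}\,\mathbb P(\xi=x'-x)\le e^{-x'}\mathbb Ee^\xi\le e^{-x'}/\varepsilon .$$

From $\circ$, untreated subjects stay at $\circ$ and are always retained. Treated subjects jump to a level and are retained with probability $\varepsilon$. Choose the propensity and the jump distribution so that the mass sent to $x'$ is $e^{-x'}/\varepsilon-I(x')$.

This is feasible because the total mass that starts outside $\circ$ or ever leaves it is at most $\eta\le1/2$. The mass arriving at $x'$ is now $e^{-x'}/\varepsilon$ before dropout, so (9) holds at step $i+1$. Assumptions A3 and A4 hold by construction. With probability at least $1-\eta$, a subject stays at $\circ$ throughout and completes the study. Hence $r_{T+1}\ge1/2$.

*Step 3: Assumption A5.* After subtracting constants, assume $f(\circ)=g(\circ)=0$. Work with the transition law multiplied by the probability of being present; this factor cancels in the resulting inequality. Let $\bar g(x')$ be the average of $g$ over the fresh coordinate, with $\bar g=0$ off $\mathcal L_{i+1}$. Define the sequences
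$$F_z(x)=e^{-x/2}f(x,z),\qquad G(x')=(e^{-x'}/\varepsilon)^{1/2}\,\bar g(x').$$
Then $\mathbb E\|F_Z\|_{\ell^2}^2=\|f\|^2$ and $\|G\|_{\ell^2}\le\|g\|$. Since $U=\sqrt\varepsilon\,e^{\xi/2}$,
$$\int fg=\mathbb E\Big\{U\sum_xF_Z(x)G(x+\xi)\Big\}\le\mathbb E\{\mathbb E(U\mid Z)\|F_Z\|_{\ell^2}\}\,\|G\|_{\ell^2}\le\rho_0\|f\|\|g\| .$$
Under the normalized law, each of $f$ and $g$ is nonzero with probability at most $\eta$. So $|\mathbb Ef|\le\sqrt\eta\|f\|$ and $\operatorname{Var}f\ge(1-\eta)\|f\|^2$, and likewise for $g$. The correlation is therefore at most $(\rho_0+\eta)/(1-\eta)\le\rho$.

*Step 4: the two masses.* Let $\mathcal E$ be the set of terminal states other than $\circ$. By (9), its observed mass is at most $e^{-x_0-ak}/(1-e^{-d})\le e^{-ak}$.

Under the intervention, the increments at the levels are independent draws from the law of the triple weighted by $w$. Let $\Sigma_i$ be their partial sums. Counting only subjects who start at $x_0$ and never visit $\circ$,
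$$\begin{aligned}Q_{T+1}(\mathcal E)&\ge e^{-x_0}\,\tilde{\mathbb E}\big\{M^ke^{-\lambda\Sigma_k}\,1(\Sigma_i\ge ai\text{ for all }i\le k,\ \Sigma_k\le bk)\big\}\\&\ge e^{-x_0}e^{-\lambda ak}\,\tilde P(\Sigma_i\ge ai\text{ for all }i,\ \Sigma_k\le bk).\end{aligned}$$
A random walk with positive drift stays nonnegative forever with positive probability, and this applies to $\Sigma_i-ai$. Also $\tilde P(\Sigma_k>bk)\to0$ by the law of large numbers. So the last probability is bounded below for $k\ge k_0$. ∎

### A.7 Remaining lower bounds and proof of Theorem 6.1

**Converse in Theorem 4.1.** Apply Lemma A.1 with $k=T$ and an exponent $\lambda'\in(\lambda^*,\lambda)$. By Hölder's inequality,
$$\|h_{T+1}\|_p\ge Q_{T+1}(\mathcal E)/\mu_{T+1}(\mathcal E)^\lambda\ge ce^{(\lambda-\lambda')aT}.$$

**Lower bound in Theorem 4.2.** Apply Lemma A.1 with $k=T$, $\vartheta=1/2$, and the exponent $\lambda<1/2$ from Lemma 4.1(b). Condition on everything except $Y$, and then use Cauchy–Schwarz:
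$$\sigma^2\ge\tfrac14\mathbb E(R_{T+1}\beta_T^21_{\mathcal E})\ge\frac{Q_{T+1}(\mathcal E)^2}{4\,\mathbb P(X_{T+1}\in\mathcal E,R_{T+1}=1)}\ge ce^{(1-2\lambda)aT}.$$

**Lower bounds in Theorem 6.1.** If the $n$-sample laws of two members of $\mathcal P(T,J)$ are at total variation distance below $1/2$, then $\mathcal R_n$ is at least half the difference of their targets. Taking $Y$ to be an independent coin with mean $1/2$ or $1/2+c/\sqrt n$ gives $\mathcal R_n\gtrsim n^{-1/2}$.

Next apply Lemma A.1 with $k=\lceil a^{-1}\log(4n)\rceil$. Samples from $\mathbb P_0$ and $\mathbb P_1$ can be coupled to agree unless some completer ends in $\mathcal E$. That event has probability at most $ne^{-ak}\le1/4$. The targets differ by $Q_{T+1}(\mathcal E)\ge cn^{-\lambda}$.

In part 2, this applies to every $\lambda\in(\lambda^*,1)$, by Lemma 4.1. In part 3, it applies with $\lambda=0$. In each comparison the two laws share all $\pi_t$ and $\omega_t$.

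**Upper bounds in Theorem 6.1.** Use cell averages for every regression, clipped to the required range, with value zero in empty cells before clipping. Each regression has at most $2J$ cells. Within a cell, its response is a bounded function of a variable taking at most $2J$ values. The error in a cell is at most the bound on the response times the total variation error of that variable's empirical conditional law. This remains true when the response function was fitted on the same data.

Given a cell count $n'$, the mean squared total variation error is at most $CJ/(n'+1)$. For a binomial count with cell probability $p'$, we have $\mathbb E\{1/(n'+1)\}\le C/(np')$. Moreover, $p'$ is at least $\varepsilon r_{T+1}$ times the weight of the cell in the relevant norm. Summing over cells and over the $O(k)$ quantities in $\Delta$,
$$\mathbb E\Delta^2\le CkJ^2/n .$$
With $k=\min(T,\lceil\log^2n\rceil)$, this gives $\Delta=O_{\mathbb P}(n^{-1/2+o(1)})$ uniformly over $\mathcal P(T,J)$. Also $\kappa^k$ is smaller than every power of $1/n$.

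In part 2, Theorem 5.1 now gives $\mathcal R_n\le n^{-\lambda+o(1)}$ for every $\lambda\in(0,\lambda^*)$.

In part 1, choose $\lambda\in(1/2,\lambda^*)$ and $\gamma\in(1/(4\lambda),1/2)$. Since $N\asymp n$, the expansion in Theorem 5.2 holds along every sequence of laws in the class. By Theorem 4.2, $\operatorname{Var}(\mathbb P_n\varphi)\le C/n$. Chebyshev's inequality gives $\mathcal R_n=O(n^{-1/2})$. ∎
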